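# A Short Convergence Proof for $Q$-Learning with Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu and Li showed that $Q$-Learning still finds the optimal $Q$-function when rewards pass through an invertible confusion matrix, provided that each observation is replaced by an unbiased surrogate. Their proof imports a general theorem on asynchronous stochastic approximation, which contains the difficulty. We give a direct proof in under a page. We add to the learning error the sum of all *future* noise terms, evaluated at the optimal $Q$-function. The rewards then cancel from the recursion, and what remains is an elementary inequality between real sequences. The only limit theorem used is the convergence of $L^2$-bounded martingales. A few more lines prove the imported theorem itself and treat estimated confusion matrices.

## 1 Introduction

An agent often has to learn from rewards that have been misreported. Wang, Liu and Li (2020) model the errors by a confusion matrix and invert it to obtain surrogate rewards. Their main theorem (Theorem 1 there) states that $Q$-Learning with these rewards converges almost surely. The identity matrix is allowed, so any self-contained proof must establish the convergence of ordinary asynchronous $Q$-Learning. The usual proofs of that fact have three parts:

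- *Noise Averaging.* A scalar Robbins–Monro theorem shows that an auxiliary process $W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t$ tends to zero.
- *Comparison.* The iterates are related to such processes through a replay MDP, or through restarted or rescaled recursions.
- *Induction over Stages.* A sequence of random times is constructed, and the error bound improves by a fixed factor after each.

In this paper, we replace these parts by one change of variable and one estimate of a limit superior. Instead of subtracting an average of past noise, we add the tail of the noise series. An average needs a theorem to make it vanish, whereas the tail of a convergent series vanishes by definition.

We make three contributions. (1) We prove the theorem of Wang, Liu and Li in full, with arbitrary initialization, history-dependent exploration and random step sizes. (2) The same device proves the stochastic approximation theorem that they cite, and bounds the effect of an estimated confusion matrix. (3) We show that their separate sample complexity bound needs a correction in its dependence on the discount factor. The convergence statements are known; what we offer for them is the proof.

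### Related Work

**Convergence of $Q$-Learning.** Watkins and Dayan (1992) use an action-replay MDP. The elementary account of Regehr and Ayoub (2021) follows that route, cites the scalar Robbins–Monro theorem, and ends with an induction over stages. Jaakkola, Jordan and Singh (1994) and Tsitsiklis (1994) prove general theorems by the three parts above. Their rescaling can be skipped for bounded rewards, but noise averaging and the induction remain, and both still appear in Chang and Bansal (2026). Belomestny et al. (2026) start from martingale convergence, as we do, and use it to prove a noise averaging lemma. Zhang (2025) uses Lyapunov functions and the Robbins–Siegmund theorem for a fixed behavior policy.

The closest proof is that of Szepesvári and Littman (1999). From them we take the idea of evaluating the noise at $Q^*$ rather than at $Q_t$, which is also central in Wainwright (2019). They need an averaging lemma for their comparison process, followed by lemmas on perturbed and rescaled contractions. We need no averaging lemma, and the short Lemma 2 below does the work of the others.

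**Removing Noise by a Change of Variable.** Adding the tail of the noise series to an iterate is an old device in stochastic approximation. It is used with Lyapunov and ODE arguments by Delyon, Lavielle and Moulines (1999) and in the perturbed state method of Kushner and Yin (2003). Our observation is that, combined with centering at $Q^*$, it settles asynchronous $Q$-Learning with neither kind of argument. We know of no earlier proof along these lines. The recent elementary analysis of Chandak (2026) subtracts averaged past noise, and obtains finite-time bounds when all coordinates share one step size.

## 2 Problem Formulation and Preliminaries

This section fixes the model. Throughout, $\|\cdot\|$ is the maximum norm.

### The Noise-Free Model

Consider an MDP with a finite set $\mathcal X=\mathcal S\times\mathcal A$ of state-action pairs, reward levels $\mathbf R=(R_0,\dots,R_{M-1})^\top$, and discount factor $0\le\gamma<1$. At time $t$ the agent uses a pair $x_t$ and a step size $\alpha_t$. The environment draws a reward $r_t$ and a successor $s'_t$. The next step may start from $s'_t$ or begin a new episode.

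Let $\mathcal F_t$ contain the history before this draw, including $x_t$ and $\alpha_t$. Given $\mathcal F_t$, the pair $(r_t,s'_t)$ has the law prescribed by the MDP at $x_t$. With $V^*(s)=\max_bQ^*(s,b)$, the Bellman equation for the optimal $Q$-function gives
$$Q^*(x_t)=\mathbb E\big[r_t+\gamma V^*(s'_t)\mid\mathcal F_t\big].\tag{1}$$

### Perturbed and Surrogate Rewards

The agent sees only $\tilde r_t$. Given $\mathcal F_t$ and $r_t=R_j$, this equals $R_k$ with probability $c_{j,k}$, and the confusion matrix $\mathbf C=(c_{j,k})$ is invertible. Put $\hat{\mathbf R}=\mathbf C^{-1}\mathbf R$. The *surrogate reward* is $\hat r_t=\hat R_k$ when $\tilde r_t=R_k$ (Natarajan et al. 2013; Wang, Liu and Li 2020). Since $\sum_kc_{j,k}\hat R_k=R_j$, we have
$$\mathbb E[\hat r_t\mid\mathcal F_t]=\mathbb E[r_t\mid\mathcal F_t].\tag{2}$$
The convergence proof uses only (2) and the boundedness of $\hat r_t$, so it also allows a different invertible matrix at each state.

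## 3 Convergence with Perturbed Rewards

We first state two elementary lemmas, then the main theorem, and then the supplementary results. All proofs are in Appendix A. The first three proofs there form the whole argument for the main theorem.

### Two Elementary Facts

The first fact is standard. It is the only place where a probabilistic limit is taken.

**Lemma 1.** *Let $\beta_t$ be $\mathcal F_t$-measurable with $\sum_t\beta_t^2<\infty$ a.s. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le\sigma^2$ for a constant $\sigma$. Then $\sum_t\beta_t\xi_t$ converges a.s.*

The second is deterministic.

**Lemma 2.** *Let $0\le\gamma<1$, and let $\alpha_t(x)\in[0,1]$ with $\sum_t\alpha_t(x)=\infty$ for each $x\in\mathcal X$. Let $e_t\ge0$ with $e=\limsup_te_t<\infty$. Suppose that $D_t\in\mathbb R^{\mathcal X}$ satisfies*
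$$|D_{t+1}(x)|\le(1-\alpha_t(x))\,|D_t(x)|+\alpha_t(x)\big(\gamma\|D_t\|+e_t\big)$$
*for all $x$ and all large $t$. Then $\limsup_t\|D_t\|\le e/(1-\gamma)$.*

### Convergence Guarantee: $Q$-Learning

Write $\alpha_t(x)=\alpha_t\mathbf 1\{x_t=x\}$ and $V_t(s)=\max_bQ_t(s,b)$. The algorithm is
$$Q_{t+1}(x)=Q_t(x)+\alpha_t(x)\big[\hat r_t+\gamma V_t(s'_t)-Q_t(x)\big].\tag{3}$$
The step sizes are required to satisfy, almost surely and for each $x$,
$$0\le\alpha_t(x)\le1,\qquad\sum_t\alpha_t(x)=\infty,\qquad\sum_t\alpha_t(x)^2<\infty.\tag{4}$$

**Theorem 1** (Wang, Liu and Li). *Under (4), the iterates (3) converge to $Q^*$ almost surely, from any $Q_0$.*

The original paper makes the per-pair conditions (4) and the condition $\gamma<1$ explicit in its Lemma 3. Neither restriction can simply be dropped. A pair that is never visited is never updated. With $\gamma=1$, one state, one action and zero reward, $Q_t$ stays at $Q_0$.

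To see why the proof is short, let
$$\xi_t=\hat r_t+\gamma V^*(s'_t)-Q^*(x_t),\qquad Z_t(x)=\sum_{k\ge t}\alpha_k(x)\,\xi_k.\tag{5}$$
At time $t$, the term $\alpha_t(x)\hat r_t$ enters $Q_t(x)$ and leaves $Z_t(x)$. It therefore disappears from the recursion for $Q_t+Z_t$. The tail depends on the future, but this does no harm, because no expectation is taken after it has been defined.

**General recursions.** The same cancellation proves the result imported by Wang, Liu and Li as their Lemma 3. We first divide by the running maximum of the error, a normalization adapted from Tsitsiklis (1994). For positive weights $w$, write $\|v\|_w=\max_x|v(x)|/w(x)$.

**Theorem 2** (Jaakkola, Jordan and Singh; Tsitsiklis). *Let $\Delta_t,\alpha_t\in\mathbb R^{\mathcal X}$ be $\mathcal F_t$-measurable, let $Y_t\in\mathbb R^{\mathcal X}$ be $\mathcal F_{t+1}$-measurable, and let*
$$\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)Y_t(x).$$
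*Assume (4) and, for constants $0\le\gamma<1$ and $K$,*
$$\big\|\mathbb E[Y_t\mid\mathcal F_t]\big\|_w\le\gamma\|\Delta_t\|_w,\qquad\operatorname{Var}(Y_t(x)\mid\mathcal F_t)\le K\big(1+\|\Delta_t\|_w^2\big).$$
*Then $\Delta_t\to0$ almost surely.*

**Undiscounted problems.** The usual choice of weights then covers episodic tasks.

**Corollary 1.** *Theorem 1 holds for $\gamma=1$ if every stationary policy reaches a terminal state almost surely from every state. Here $\mathcal X$ consists of the nonterminal pairs, and terminal values are fixed at zero.*

### Estimated Confusion Matrices

When $\mathbf C$ is unknown, the agent uses a reward $\dot r_t$ computed from an estimate $\tilde{\mathbf C}_t$. The estimate may depend on the data in any way.

**Corollary 2.** *Replace $\hat r_t$ by $\dot r_t$ in (3). Under the hypotheses of Theorem 1, almost surely,*
$$\limsup_t\|Q_t-Q^*\|\le\frac{\limsup_t|\dot r_t-\hat r_t|}{1-\gamma}.$$
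*In particular, $Q_t\to Q^*$ almost surely on the event $\tilde{\mathbf C}_t\to\mathbf C$.*

Tolerance to a vanishing bias is known from Singh et al. (2000). We make no claim that a particular estimator of $\mathbf C$ is consistent.

### Sample Complexity

Theorem 2 of Wang, Liu and Li concerns a different algorithm, *Phased $Q$-Learning*. It starts from $\hat V_T=0$. For $t=T-1,\dots,0$, it draws $m$ fresh samples at every pair and averages $\hat r+\gamma\hat V_{t+1}(s')$. Maximizing over actions gives $\hat V_t$ and a decision rule $\pi_t$, with ties broken uniformly or in a fixed order. Let $J^\pi_t$ and $J^*_t$ be the true values of $\pi$ and of an optimal policy over steps $t,\dots,T-1$.

Their theorem asserts that $\pi$ is $\epsilon$-optimal with probability at least $1-\delta$ for some
$$m=O\big(\epsilon^{-2}(1-\gamma)^{-2}\det(\mathbf C)^{-2}\log(|\mathcal X|T/\delta)\big).$$
We do not prove this rate, because its power of $1-\gamma$ fails even without reward noise.

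**Proposition 1.** *Let the true rewards lie in $[0,R_{\max}]$, and put $H=\sum_{t<T}\gamma^t$.*

*(a) If $m\ge2\epsilon^{-2}H^2\big(2\|\hat{\mathbf R}\|+HR_{\max}\big)^2\log(4|\mathcal X|T/\delta)$, then $\|J^*_0-J^\pi_0\|\le\epsilon$ with probability at least $1-\delta$.*

*(b) Let $\gamma\to1$, $T=\lceil(1-\gamma)^{-2}\rceil$ and $m=o((1-\gamma)^{-3})$. There are MDPs with two states, two actions, rewards in $\{0,1\}$ and $\mathbf C=\mathbf I$ for which $\mathbb P(\|J^*_0-J^\pi_0\|>1)\ge\frac13-o(1)$.*

By Hadamard's inequality, the cofactors of $\mathbf C$ have modulus at most one, so $\|\hat{\mathbf R}\|\le MR_{\max}/|\det\mathbf C|$. Part (a) thus preserves their conclusion that, for fixed $M$, reward noise costs a factor $O(\det(\mathbf C)^{-2})$. Its proof is the standard one (Kearns and Singh 1999; Kakade 2003). The example in (b) is of the type used by Azar, Munos and Kappen (2013).

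## 4 Conclusions

The convergence of $Q$-Learning with surrogate rewards reduces to the convergence of one series for each state-action pair. Once the tails of these series are added to the iterates, the rest is an inequality of the form $L\le\gamma L$. The same change of variable handles noise that grows with the iterates and rewards with a vanishing bias. The argument is asymptotic, and we have not used it to derive rates.

## References

- Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Belomestny, D., et al. 2026. Mathematical methods of reinforcement learning. arXiv:2607.06935.
- Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Athena Scientific.
- Chandak, S. 2026. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595.
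- Chang, L.-C., and Bansal, S. 2026. Q-learning for reachability in MEC-free MDPs. arXiv:2610.01781.
- Delyon, B.; Lavielle, M.; and Moulines, E. 1999. Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics* 27.
- Jaakkola, T.; Jordan, M. I.; and Singh, S. P. 1994. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation* 6.
- Kakade, S. 2003. *On the Sample Complexity of Reinforcement Learning*. Ph.D. thesis, University College London.
- Kearns, M., and Singh, S. 1999. Finite-sample convergence rates for Q-learning and indirect algorithms. *NIPS* 11.
- Kushner, H. J., and Yin, G. G. 2003. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- Natarajan, N.; Dhillon, I. S.; Ravikumar, P.; and Tewari, A. 2013. Learning with noisy labels. *NIPS* 26.
- Regehr, M. T., and Ayoub, A. 2021. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.
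- Singh, S.; Jaakkola, T.; Littman, M. L.; and Szepesvári, C. 2000. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning* 38.
- Szepesvári, C., and Littman, M. L. 1999. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation* 11.
- Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16.
- Wainwright, M. J. 2019. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
- Wang, J.; Liu, Y.; and Li, B. 2020. Reinforcement learning with perturbed rewards. *AAAI*. arXiv:1810.01032.
- Watkins, C. J. C. H., and Dayan, P. 1992. Q-learning. *Machine Learning* 8.
- Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.
- Zhang, S. 2025. Towards formalizing reinforcement learning theory: A Robbins–Siegmund approach. arXiv:2511.03618.

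## Appendix A: Proofs

### The Main Theorem

**Proof of Lemma 1.** For a positive integer $N$, put $\beta_t^{(N)}=\beta_t\mathbf 1\{\sum_{k\le t}\beta_k^2\le N\}$. The partial sums of $\sum_t\beta_t^{(N)}\xi_t$ form a martingale with second moments at most $N\sigma^2$. A martingale bounded in $L^2$ converges a.s. (Williams 1991, §12.1). On almost every path, some $N$ exceeds $\sum_t\beta_t^2$, and then $\beta_t^{(N)}=\beta_t$ for all $t$. ∎

**Proof of Lemma 2.** Discard finitely many terms so that the inequality holds from $t=0$. By induction, $\|D_t\|\le\max\{\|D_0\|,\ \sup_ke_k/(1-\gamma)\}$. Hence $L=\limsup_t\|D_t\|$ is finite.

Take any $c>\gamma L+e$. For all large $t$,
$$|D_{t+1}(x)|-c\le(1-\alpha_t(x))\big(|D_t(x)|-c\big).$$
Since $\prod_{t\ge n}(1-\alpha_t(x))=0$ for every $n$, we get $\limsup_t|D_t(x)|\le c$. As $\mathcal X$ is finite, $L\le c$. Therefore $L\le\gamma L+e$. ∎

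**Proof of Theorem 1.** The variables $\xi_t$ in (5) are uniformly bounded, and $\mathbb E[\xi_t\mid\mathcal F_t]=0$ by (1) and (2). By Lemma 1, almost surely the tails $Z_t(x)$ exist for every $x$, and hence $\|Z_t\|\to0$. Fix such a path on which (4) also holds. By definition,
$$Z_{t+1}(x)=Z_t(x)-\alpha_t(x)\big[\hat r_t+\gamma V^*(s'_t)-Q^*(x)\big].$$
Add this to (3) and put $D_t=Q_t-Q^*+Z_t$. The result is
$$D_{t+1}(x)=(1-\alpha_t(x))D_t(x)+\alpha_t(x)\big[\gamma(V_t-V^*)(s'_t)+Z_t(x)\big].\tag{6}$$
Since $\|V_t-V^*\|\le\|Q_t-Q^*\|\le\|D_t\|+\|Z_t\|$, the bracket has modulus at most $\gamma\|D_t\|+2\|Z_t\|$. Lemma 2 with $e_t=2\|Z_t\|$ gives $D_t\to0$. Thus $Q_t-Q^*=D_t-Z_t\to0$. ∎

### The Supplementary Results

**Proof of Theorem 2.** After dividing coordinate $x$ by $w(x)$ and changing $K$, we may assume $w\equiv1$. Put
$$G_t=\max\{1,\|\Delta_0\|,\dots,\|\Delta_t\|\},\qquad h_t=\mathbb E[Y_t\mid\mathcal F_t]/G_t,\qquad\xi_t=Y_t/G_t-h_t.$$
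Then $\|h_t\|\le\gamma\|\Delta_t\|/G_t\le\gamma$. Each $\xi_t(x)$ is conditionally centered, with conditional variance at most $2K$. By Lemma 1, the tails $Z_t(x)=\sum_{k\ge t}\alpha_k(x)\xi_k(x)$ exist and tend to zero a.s. Fix such a path on which (4) holds.

Let $D_t=\Delta_t/G_t+Z_t$ and $\lambda_t=G_t/G_{t+1}\in(0,1]$. In each coordinate,
$$D_{t+1}=\lambda_t\big[(1-\alpha_t)D_t+\alpha_t(h_t+Z_t)\big]+(1-\lambda_t)Z_{t+1},\tag{7}$$
because the bracket equals $\Delta_{t+1}/G_t+Z_{t+1}$.

Fix $c\in(\gamma,1)$ and let $\varphi(y)=\max\{|y|-c,0\}$. For large $t$, this convex function vanishes at $h_t(x)+Z_t(x)$ and at $Z_{t+1}(x)$. So (7) gives
$$\varphi(D_{t+1}(x))\le(1-\alpha_t(x))\,\varphi(D_t(x)).$$
Hence $\varphi(D_t(x))\to0$ for each $x$, and $\limsup_t\|\Delta_t\|/G_t\le c<1$. But $G_t>G_{t-1}$ forces $\|\Delta_t\|/G_t=1$, so $G_t$ is eventually constant.

From then on, $\lambda_t=1$ in (7), and $\|h_t+Z_t\|\le\gamma\|D_t\|+2\|Z_t\|$. Lemma 2 gives $D_t\to0$, so $\Delta_t=G_t(D_t-Z_t)\to0$. ∎

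**Proof of Corollary 1.** Let $w(x)\ge1$ be the largest expected number of steps to termination from $x$. When all stationary policies terminate, optimal values are finite and satisfy the Bellman equation (Bertsekas and Tsitsiklis 1996, §2.2). Thus (1) holds, and $w(x)=1+\mathbb E[\max_bw(s',b)\mid x]$, with $w=0$ at terminal states.

Take $\Delta_t=Q_t-Q^*$ and $Y_t(x)=\mathbf 1\{x_t=x\}(\hat r_t+V_t(s'_t)-Q^*(x))$. By (1) and (2),
$$|\mathbb E[Y_t(x)\mid\mathcal F_t]|\le(w(x)-1)\|\Delta_t\|_w\le(1-1/\|w\|)\,w(x)\,\|\Delta_t\|_w.$$
The variance condition holds because $|Y_t(x)|$ is at most a constant plus $\|\Delta_t\|$. Apply Theorem 2 with contraction factor $1-1/\|w\|$. ∎

**Proof of Corollary 2.** Keep the definitions (5), with $\hat r_t$ formed from the true matrix. The bracket in (6) gains the term $\dot r_t-\hat r_t$. If the asserted bound is finite, apply Lemma 2 with $e_t=2\|Z_t\|+|\dot r_t-\hat r_t|$. The last claim follows from the continuity of matrix inversion at $\mathbf C$. ∎

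**Proof of Proposition 1.** (a) Both $J^*_{t+1}$ and $J^\pi_{t+1}$ are determined before the samples of phase $t$ are drawn. For either choice of $J$, the variable $\hat r+\gamma J_{t+1}(s')$ lies in an interval of length $2\|\hat{\mathbf R}\|+HR_{\max}$. Apply Hoeffding's inequality conditionally and take a union bound. With probability at least $1-\delta$, all $2|\mathcal X|T$ sample means are within $\eta=\epsilon/(2H)$ of their conditional expectations.

On this event, (2) gives $\|\hat V_t-J_t\|\le\eta+\gamma\|\hat V_{t+1}-J_{t+1}\|$ for both choices. Since $\hat V_T=J_T=0$, we obtain $\|J^*_0-J^\pi_0\|\le2H\eta=\epsilon$.

(b) Put $h=1-\gamma$. One state is absorbing and pays $0$. The other, live, state pays $1$. From the live state, a good action causes absorption with probability $h$, and a bad action does so with probability $h+16h^2$. If ties follow a fixed order, list the bad action first.

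In every phase $t\le T-2$, the estimate $\hat V_{t+1}$ is positive at the live state and zero at the absorbing one. The algorithm therefore picks the action with fewer sampled absorptions. These choices are independent across phases, and each is bad with the same probability $p$. The choice in phase $T-1$ does not affect the value.

If both actions had absorption probability $h$, then $p$ would be at least $\frac12$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the squared total variation distance between the two laws of one phase's samples is at most
$$\frac m2\cdot\frac{(16h^2)^2}{h(1-h)}=o(1).$$
Hence $p\ge\frac12-o(1)$.

Let $f(q)=\sum_{t<T}\gamma^t(1-h-16h^2q)^t$. At the live state, $J^*_0=f(0)$ and $J^\pi_0\ge f(1)$, while independence gives $\mathbb EJ^\pi_0=f(p)$. Since $\gamma^T/h\to0$, we have, uniformly for $q\in[0,1]$,
$$f(0)-f(q)=\frac1{2h-h^2}-\frac1{2h-h^2+16\gamma h^2q}+o(1)=4q+o(1).$$
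The loss $J^*_0-J^\pi_0$ is thus at most $4+o(1)$ and has mean at least $2-o(1)$. It must exceed $1$ with probability at least $\frac13-o(1)$. ∎
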